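# A Short Proof of Graph Selection Consistency under Regularized Inverse Wishart Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kundu, Baladandayuthapani and Mallick (2013) estimate a Gaussian graphical model by fitting a mixture of inverse Wishart priors and then taking, for each node, the sparsest point of a posterior credible ellipsoid. Their main theorem states that this recovers the true neighborhoods when the dimension is fixed. We give a short, self-contained proof. Every mixture of Wishart densities with common degrees of freedom is a bounded continuous function times the Jeffreys prior. The Cauchy–Schwarz inequality therefore reduces the posterior mean and covariance to those of a multivariate $t$ distribution, and a count of nonzero coordinates finishes the argument. The proof holds for every proper mixing distribution, and it uses neither the posterior of the mixing parameters nor a selection theorem for regression.

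## 1. INTRODUCTION

Graphical models describe which of $p$ measurements remain dependent once the others are accounted for. For independent observations $X_1,\ldots,X_n\sim N(0,\Omega^{-1})$, the graph joins $i$ and $j$ exactly when the entry $\omega_{ij}$ of the precision matrix is nonzero (Dempster, 1972). It can be recovered one node at a time, by finding the nonzero coefficients in the regression of each variable on the rest (Meinshausen and Bühlmann, 2006).

Continuous priors on $\Omega$ avoid a search over graphs, but they need a separate step to produce zeros. For linear regression, Bondell and Reich (2012) proposed choosing the sparsest vector in a joint credible region. Kundu, Baladandayuthapani and Mallick (2013), henceforth KBM, combined this rule with their Regularized Inverse Wishart (RIW) prior, which has a random scale matrix $D$. Their Theorem 2 asserts consistency of neighborhood selection for fixed $p$, and it is the subject of this article.

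The argument of KBM writes each nodewise posterior as a mixture of ridge posteriors and asserts that posterior draws of $D$ are $o_P(n)$. It then appeals to four lemmas and the consistency theorem of Bondell and Reich. Zhang and Bondell (2018) also proceed through the size of the random prior precision, for regression in growing dimension with credible thresholds of order $p\log n$. Kundu, Mallick and Baladandayuthapani (2019) consider graphs of growing dimension, and Yu and Dang (2026) treat grouped regression with variational moments.

We instead compare the posterior with a single Wishart distribution. The principle that a bounded, locally flat prior factor is negligible goes back at least to the stable estimation of Edwards, Lindman and Savage (1963). For covariance matrices, Silin (2017) compares general posteriors with a conjugate one, given posterior contraction and a flatness condition. Sarkar et al. (2023) obtain Bernstein–von Mises theorems for diagonal scale mixtures whose mixing densities are eventually decreasing. These comparisons allow growing dimension and are in total variation, which by itself does not control the moments defining the ellipsoid. The observation used here is that the Jeffreys prior makes the comparison factor globally bounded, whatever the mixing distribution. Moments then transfer in one line. Our last step, taking the simplest member of a confidence set, is a familiar device; see Donoho (1988) and Lei (2025, Section 5.2).

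In summary, the proof (1) requires no analysis of the posterior of $D$, (2) has no ridge bias to control, (3) places no tail or moment condition on the mixing distribution, and (4) uses only Gaussian conditioning and elementary limit theorems.

Section 2 describes the prior and its posterior moments. Section 3 states the consistency theorem and examines its scope, and Section 4 is a discussion. Proofs are in the Appendix, where the first three make up the entire proof of the theorem.

## 2. MIXTURE PRIORS FOR PRECISION MATRICES

### 2.1. The prior

Let $M^+$ be the cone of positive definite $p\times p$ matrices, with $p\ge2$. For $m>p-1$ and $A\in M^+$, the Wishart distribution $W_p(m,A^{-1})$ has density
$$c_{m,p}\,|A|^{m/2}|\Omega|^{(m-p-1)/2}e^{-\operatorname{tr}(A\Omega)/2},\qquad \Omega\in M^+ .$$
We consider the prior
$$\Omega\mid D\sim W_p(\nu,D^{-1}),\qquad D\sim\mathcal G, \tag{1}$$
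where $\nu>p-1$ and $\mathcal G$ is any probability distribution on $M^+$. Neither depends on $n$. The RIW prior has $\nu=b+p-1$ and $D=\operatorname{diag}(d_1,\ldots,d_p)$, with $d_j\mid\lambda_j\sim\text{Inverse Gamma}(b/2+1,\lambda_j^2/2)$ and gamma priors on the $\lambda_j$.

We use the following notation. Put $S=\sum_{l=1}^nX_lX_l^T$, which lies in $M^+$ almost surely for $n\ge p$. Let $\Pi_n$ be the posterior of $\Omega$, and write $\mu f=\int f\,d\mu$. For a matrix $A$, let $A_{-k}$ be $A$ without row and column $k$, and let $A_{-k,k}$ be column $k$ without its diagonal entry. The regression coefficients for node $k$ and their least squares estimate are
$$\beta_k(\Omega)=-\Omega_{-k,k}/\omega_{kk},\qquad \bar\beta_k=(S_{-k})^{-1}S_{-k,k}=\beta_k(nS^{-1}).$$
Let $\hat\beta_k$ and $\hat\Sigma_k$ be the posterior mean and covariance of $\beta_k$, and let $\hat\Omega$ be the posterior mean of $\Omega$.

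### 2.2. Connection to the Jeffreys prior

The Jeffreys prior $|\Omega|^{-(p+1)/2}$ has posterior $Q_n=W_p(n,S^{-1})$. The prior (1) differs from it by the factor
$$h(\Omega)=\int|D\Omega|^{\nu/2}e^{-\operatorname{tr}(D\Omega)/2}\,\mathcal G(dD). \tag{2}$$

**Lemma 1:** The function $h$ is positive, bounded and continuous on $M^+$, and $\Pi_nf=Q_n(hf)/Q_nh$.

Nothing else about the prior will be used. The next lemma, which is deterministic, gives the center and shape of the credible ellipsoid.

**Lemma 2:** Along any sequence of data sets with $S/n\to\Omega_0^{-1}\in M^+$, we have $\hat\Omega\to\Omega_0$ and
$$\sqrt n\,(\hat\beta_k-\bar\beta_k)\to0,\qquad n\hat\Sigma_k\to\Gamma_k:=\{\omega_{0,kk}\,(\Omega_0^{-1})_{-k}\}^{-1},$$
where $\Gamma_k$ is positive definite.

## 3. MODEL SELECTION AND CONSISTENCY

### 3.1. Model selection

For a threshold $C_n>0$, the credible region at node $k$ is
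$$\mathcal C_{n,k}=\{\beta:(\beta-\hat\beta_k)^T\hat\Sigma_k^{-1}(\beta-\hat\beta_k)\le C_n\}.$$
By Markov's inequality its posterior probability is at least $1-(p-1)/C_n$. The estimated neighborhood $\widehat{\mathrm{ne}}_{k,n}$ is the support of
$$\tilde\beta_k\in\arg\min\{\|\beta\|_0:\beta\in\mathcal C_{n,k}\}, \tag{3}$$
where $\|\beta\|_0$ counts nonzero coordinates and ties are broken arbitrarily.

The edge set $\hat E_n$ may be formed by joining two nodes when each selects the other, or when at least one does. The estimate $\hat\Omega_{\hat E_n}$ is $\hat\Omega$ with its off-diagonal entries outside $\hat E_n$ set to zero.

### 3.2. Selection consistency

Let $p$ be fixed. The assumptions of KBM are as follows.

(A1) The observations are independent $N(0,\Omega_0^{-1})$, and the off-diagonal entries of $\Omega_0$ vanish outside an edge set $E_0$ with neighborhoods $\mathrm{ne}_{k0}$.

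(A2) $\Omega_0\in M^+$, and there are constants $c_1,c_2>0$ with $c_1/\sqrt n<|\omega_{0,ij}|<c_2$ on $E_0$.

Here $\Omega_0$ is one fixed matrix, as in their proof, which uses $S/n\to\Omega_0^{-1}$. From the inequalities in (A2) we need only that the entries on $E_0$ are nonzero.

**Theorem 1** (KBM, Theorem 2)**:** Assume (A1) and (A2), and take any prior of the form (1). If $C_n\to\infty$ and $C_n/n\to0$, then $P(\widehat{\mathrm{ne}}_{k,n}=\mathrm{ne}_{k0})\to1$ for $k=1,\ldots,p$.

**Corollary 1:** Under the same conditions and for either edge rule, $P(\hat E_n=E_0)\to1$ and $\hat\Omega_{\hat E_n}\to\Omega_0$ in probability.

**Remark 1:** Theorem 1 includes the extension to arbitrary proper mixing distributions stated in Remark 3 of KBM. Their Corollary 1 is printed with an equality between $\hat\Omega_{\hat E_n}$ and $\Omega_0$. Its proof argues for convergence, and we have stated it that way.

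For computation, Bondell and Reich and KBM replace (3) by the Lagrangian form of the convex problem
$$\text{minimize }\ J(\beta)=\sum_{j\ne k}|\beta_j|/\hat\beta_{kj}^{\,2}\quad\text{over }\beta\in\mathcal C_{n,k}, \tag{4}$$
where $\hat\beta_{kj}=0$ is understood to force $\beta_j=0$. This version is covered as well.

**Corollary 2:** Theorem 1 and Corollary 1 remain true with (4) in place of (3).

### 3.3. Parameters that vary with the sample size

The $\sqrt n$ in (A2) might suggest that $\Omega_0$ can vary with $n$. In addition, Remark 3 of KBM claims consistency for deterministic scales $d_j=o(n)$. Both extensions need a stronger rate condition. The following statements are not used in proving Theorem 1.

**Proposition 1:** Let $C_n\to\infty$ and $C_n/n\to0$.

(a) Theorem 1 holds for true matrices $\Omega_{0,n}$ in a compact subset of $M^+$, provided that their smallest nonzero off-diagonal magnitude, divided by $\sqrt{C_n/n}$, tends to infinity. With only the lower bound $c_1/\sqrt n$, no procedure is consistent for all such sequences.

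(b) For fixed $\Omega_0$, Theorem 1 holds with deterministic $D=D_n$ if $\|D_n\|=o(\sqrt{nC_n})$. It can fail if only $\|D_n\|=o(n)$.

## 4. DISCUSSION

The sparsest point of a region has the correct support once the region contains the truth and is small enough. The two conditions on $C_n$ supply these two properties, and the boundedness of (2) removes the mixing distribution from the problem. By Proposition 1(b), an $o(n)$ bound on $D$ is not sufficient on its own, so this route also closes a gap in the original argument.

Our results concern exact posterior moments in fixed dimension. We make no claim about growing $p$, or about the gamma shape parameters of order $n$ that KBM use in their numerical work, under which $\mathcal G$ changes with $n$.

## APPENDIX

**Proof of Lemma 1:** The matrix $D\Omega$ is similar to $D^{1/2}\Omega D^{1/2}$, so its eigenvalues $t_1,\ldots,t_p$ are positive. The integrand in (2) therefore satisfies
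$$0<\prod_{i=1}^p t_i^{\nu/2}e^{-t_i/2}\le(\nu/e)^{p\nu/2}.$$
Thus $h$ is positive and bounded, and it is continuous by dominated convergence. The prior density is $c_{\nu,p}\,h(\Omega)|\Omega|^{-(p+1)/2}$. Its product with the likelihood $|\Omega|^{n/2}e^{-\operatorname{tr}(S\Omega)/2}$ is proportional to $h$ times the density of $Q_n$. ∎

**Proof of Lemma 2:** Under $Q_n$ we may write $\Omega=\sum_{l=1}^nY_lY_l^T$ with independent $Y_l\sim N(0,S^{-1})$. This sum has mean $nS^{-1}\to\Omega_0$, and its entries have variance $O(1/n)$. So $Q_n$ converges weakly to the point mass at $\Omega_0$, and Lemma 1 gives $Q_nh\to h(\Omega_0)>0$ and $\operatorname{Var}_{Q_n}h\to0$. By Cauchy–Schwarz, for any functions $f_n$ with $Q_nf_n^2=O(1)$,
$$|\Pi_nf_n-Q_nf_n|=\frac{|\operatorname{Cov}_{Q_n}(h,f_n)|}{Q_nh}\le\frac{(\operatorname{Var}_{Q_n}h)^{1/2}\,(Q_nf_n^2)^{1/2}}{Q_nh}\to0. \tag{5}$$
Taking $f_n=\omega_{ij}$ shows that $\hat\Omega\to\Omega_0$.

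Since $Y_l$ has precision matrix $S$, the law of $Y_{l,-k}$ given $Y_{lk}$ is $N(-Y_{lk}\bar\beta_k,(S_{-k})^{-1})$. Hence, given $Y_{1k},\ldots,Y_{nk}$,
$$\beta_k=-\frac{\sum_lY_{lk}Y_{l,-k}}{\sum_lY_{lk}^2}\sim N\big(\bar\beta_k,(\omega_{kk}S_{-k})^{-1}\big),$$
while $\omega_{kk}=\sum_lY_{lk}^2\sim(S^{-1})_{kk}\,\chi^2_n$. Under $Q_n$ we thus have
$$T:=\sqrt n\,(\beta_k-\bar\beta_k)\overset{d}{=}\sqrt{n/U}\,Z,\qquad U\sim\chi^2_n,\quad Z\sim N\big(0,\{(S^{-1})_{kk}S_{-k}\}^{-1}\big), \tag{6}$$
with $U$ and $Z$ independent and $\operatorname{Cov}Z\to\Gamma_k$. For $n>4$ it follows that
$$Q_nT=0,\qquad Q_n(TT^T)=\frac{n\operatorname{Cov}Z}{n-2}\to\Gamma_k,\qquad Q_n\|T\|^4=\frac{n^2\,E\|Z\|^4}{(n-2)(n-4)}=O(1).$$
Apply (5) to the entries of $T$ and $TT^T$. This gives $\sqrt n(\hat\beta_k-\bar\beta_k)=\Pi_nT\to0$ and $n\hat\Sigma_k=\operatorname{Cov}_{\Pi_n}T\to\Gamma_k$. ∎

**Proof of Theorem 1:** Let $\beta^0=\beta_k(\Omega_0)$, whose support is $\mathrm{ne}_{k0}$. Put $\rho_n=\sqrt{C_n/n}$, and let $B(x,r)$ denote a closed Euclidean ball. Since $S/n\to\Omega_0^{-1}$ almost surely, Lemma 2 gives constants $0<a_1<a_2$ such that, almost surely for large $n$,
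$$B(\hat\beta_k,a_1\rho_n)\subset\mathcal C_{n,k}\subset B(\hat\beta_k,a_2\rho_n).$$
The estimate $\bar\beta_k$ is a smooth function of $S/n=\Omega_0^{-1}+O_P(n^{-1/2})$, so Lemma 2 also gives $\hat\beta_k-\beta^0=O_P(n^{-1/2})$. This is $o_P(\rho_n)$ because $C_n\to\infty$. Put $r_n=a_1\rho_n/2$ and $\kappa=1+2a_2/a_1$. Then, with probability tending to one,
$$B(\beta^0,r_n)\subset\mathcal C_{n,k}\subset B(\beta^0,\kappa r_n). \tag{7}$$

Because $C_n/n\to0$, the radius $\kappa r_n$ is eventually smaller than every nonzero $|\beta^0_j|$. On the event (7), the support of every point of $\mathcal C_{n,k}$ then contains $\mathrm{ne}_{k0}$. As $\beta^0$ itself lies in $\mathcal C_{n,k}$, a sparsest point has at most $|\mathrm{ne}_{k0}|$ nonzero coordinates. Its support is therefore $\mathrm{ne}_{k0}$. ∎

**Proof of Corollary 1:** By a union bound, all $p$ neighborhoods are correct with probability tending to one, and then both rules give $\hat E_n=E_0$. On this event only true zeros are set to zero, so $\|\hat\Omega_{\hat E_n}-\Omega_0\|_F\le\|\hat\Omega-\Omega_0\|_F$. The right side tends to zero almost surely by Lemma 2. ∎

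**Proof of Corollary 2:** Write $N=\mathrm{ne}_{k0}$ and $w_j=\hat\beta_{kj}^{-2}$. By (7) it suffices to exclude nonzero coordinates outside $N$. Since $\hat\beta_k\to\beta^0$, the weights on $N$ stay bounded and the others tend to infinity. So, with probability tending to one, (7) holds and $w_j>\kappa\|w_N\|$ for all $j\notin N$.

On this event let $\beta$ solve (4), so that $J(\beta)\le J(\hat\beta_k)<\infty$. Let $z$ be $\beta$ with its coordinates in $N$ set to zero, and suppose $z\ne0$. By (7) and convexity, the region contains
$$\beta'=(1-t)\beta+t\Big(\beta^0-r_n\frac{z}{\|z\|}\Big),\qquad t=\frac{\|z\|}{\|z\|+r_n}.$$
This point vanishes outside $N$, and $\|\beta'_N-\beta_N\|\le t\kappa r_n\le\kappa\|z\|$. Therefore
$$J(\beta')-J(\beta)\le\Big(\kappa\|w_N\|-\min_{j\notin N}w_j\Big)\|z\|<0,$$
a contradiction. The proof of Corollary 1 applies unchanged. ∎

**Proof of Proposition 1:** (a) By compactness it suffices to treat subsequences along which $\Omega_{0,n}\to\Omega_*\in M^+$. Realize the $n$th sample as $X_l=\Omega_{0,n}^{-1/2}\xi_l$, for a single sequence of independent standard normal vectors $\xi_l$. Then $S/n\to\Omega_*^{-1}$ almost surely and $S/n-\Omega_{0,n}^{-1}=O_P(n^{-1/2})$. Lemma 2 yields (7) as before, with $\beta^0=\beta_k(\Omega_{0,n})$. By hypothesis $\kappa r_n$ is eventually smaller than every nonzero $|\beta^0_j|$, so the same count applies.

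For the negative statement, let $P_n$ be the law of the sample under precision $I$. Let $P_n'$ be its law under precision $I+2c_1n^{-1/2}(e_1e_2^T+e_2e_1^T)$. Both satisfy (A2) for large $n$, and
$$\mathrm{KL}(P_n\|P_n')=-\tfrac n2\log(1-4c_1^2/n)\to2c_1^2 .$$
Let $F_n$ be the event that a given procedure declares node 1 isolated. The log-sum inequality gives
$$\mathrm{KL}(P_n\|P_n')\ge P_n(F_n)\log\{1/P_n'(F_n)\}-\log2 .$$
Consistency under both sequences would require $P_n(F_n)\to1$ and $P_n'(F_n)\to0$, which makes the right side diverge.

(b) The posterior is $W_p(m,A^{-1})$ with $m=n+\nu$ and $A=S+D_n$. The Wishart property behind (6) also holds for non-integer degrees of freedom (see Muirhead, 1982, Theorem 3.2.10):
$$\omega_{kk}\sim(A^{-1})_{kk}\chi^2_m,\qquad \beta_k\mid\omega_{kk}\sim N\big(\beta_k(A^{-1}),(\omega_{kk}A_{-k})^{-1}\big).$$
Whenever $\|D_n\|=o(n)$, it follows that $n\hat\Sigma_k\to\Gamma_k$ almost surely and
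$$\hat\beta_k=\beta_k(nA^{-1})=\beta^0+O_P(n^{-1/2}+\|D_n\|/n).$$
If $\|D_n\|=o(\sqrt{nC_n})$, the error is $o_P(\rho_n)$ and the proof of Theorem 1 applies.

For the negative statement, take $p=3$, $D_n=n^{3/4}I$ and $C_n=\log n$. Let $\Omega_0$ have unit diagonal, $\omega_{0,12}=\omega_{0,23}=1/2$ and $\omega_{0,13}=0$. Then
$$nA^{-1}=\Omega_0-n^{-1/4}\Omega_0^2+O_P(n^{-1/2}),\qquad\text{so}\qquad\hat\beta_{13}=\tfrac14n^{-1/4}+O_P(n^{-1/2}).$$
The region $\mathcal C_{n,1}$ has radius $O_P(\sqrt{\log n/n})$. With probability tending to one, all of its points therefore select the absent edge $(1,3)$. ∎
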